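# Finding the Spikes: How Much Rank Projected KL-Shampoo Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-memory variants of KL-Shampoo replace a Kronecker factor by a *spike-and-flat* matrix, which keeps $r$ tracked eigenvalues and averages the rest. Their justification is that the full factor has nearly this shape. Such a method, however, never forms the full factor. It selects its $r$ directions from a second moment whitened by its own estimate of the other factor. We ask whether this feedback loop finds the spikes.

Suppose the full $n\times n$ factor has at most $\rho$ spikes and a flat tail, so that the restriction itself loses nothing. For $\rho=1$, the population tracking iteration recovers KL-Shampoo's preconditioner from every initialization, for every nondegenerate gradient distribution. For $\rho=2$ and any $2\le r\le n-2$, it can miss the largest spike forever, at an arbitrarily large KL cost. In general, recovery is guaranteed when $(r-\rho)(n-r)/n>\rho\kappa^{3/2}$, where $\kappa$ measures the departure of the gradient second moment from Kronecker structure. For $\rho\ge2$ this threshold is optimal up to an absolute constant. The guarantee extends to approximately flat tails.

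## 1 Introduction

Kronecker-factored optimizers such as Shampoo (Gupta et al., 2018), SOAP (Vyas et al., 2024) and KL-Shampoo (Lin et al., 2025) store two dense matrices per layer. Sun and Wei (2026) observed that KL-Shampoo's factors have a few large eigenvalues and a nearly constant tail. Their optimizer, Pro-KLShampoo, therefore stores one factor as a tracked $r$-dimensional block and a scalar. Smith (2026) compresses both factors in a similar way.

Sun and Wei bound the loss caused by this restriction at the *global optimum* of the restricted problem. They conjecture that the whitened second moment at the restricted stationary point is again spike-and-flat, and they leave the convergence of the estimator open. The difficulty is feedback. An error in the right factor changes the left factor, which changes the matrix from which the tracked directions are chosen. Can a wrong subspace make itself look like the right one, and how much spare rank prevents this?

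We answer both questions for the population iteration. Our contributions:

1. We prove global recovery for one spike at any rank, for uncorrelated gradient columns at any rank $r\ge\rho$, and for all distributions once $(r-\rho)(n-r)/n>\rho\kappa^{3/2}$ (Theorem 1). The closest existing analysis, for a spiked Tyler estimator, gives only convergence to stationary points (Sun et al., 2016).

2. Above a constant multiple of this threshold, we prove a quantitative form of the spike-and-flat conjecture at every fixed point of the iteration (Theorem 2).

3. Below a constant multiple of the threshold, we construct attracting spurious local minima (Theorem 3). The exponent $3/2$ is therefore exact, whereas the analogous exponent for general low-rank optimization is $2$ (Zhang, 2022). With two spikes, the loss can be arbitrarily large (Theorem 4).

## 2 Background

We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix and $A_+,A_-\succeq0$ for its positive and negative parts. AM, GM and HM denote arithmetic, geometric and harmonic means. The stochastic gradient $G\in\mathbb R^{m\times n}$ has a fixed distribution with $\Sigma:=\mathbb E[\mathrm{vec}(G)\mathrm{vec}(G)^\top]\succ0$, using row-major vectorization. Throughout, $1\le\rho\le r<n$.

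### 2.1 KL-Shampoo

**KL-Shampoo** minimizes $\mathcal J(L,R):=D_{\rm KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,L\otimes R))$ over $L,R\succ0$. With one factor fixed, the other is optimal at
$$\mathcal L(R):=\tfrac1n\mathbb E[GR^{-1}G^\top],\qquad \mathcal R(L):=\tfrac1m\mathbb E[G^\top L^{-1}G].$$
Alternating these maps is the **flip-flop** algorithm (Dutilleul, 1999). The minimizer is unique up to $(L,R)\mapsto(cL,R/c)$ and satisfies
$$L^*=\mathcal L(R^*),\qquad R^*=\mathcal R(L^*).\tag{1}$$
We denote the optimal value by $\mathcal J^{\rm full}$.

### 2.2 The spike-and-flat restriction

**Pro-KLShampoo** uses $\hat R=USU^\top+\mu_\perp P_\perp$, where $U$ has $r$ orthonormal columns and $P_\perp=I-UU^\top$. Its stationarity conditions (Sun and Wei, 2026, Claim 2) are
$$L=\mathcal L(\hat R),\qquad S=U^\top\mathcal R(L)U,\qquad \mu_\perp=\frac{\mathrm{Tr}(P_\perp\mathcal R(L))}{n-r},$$
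and $U$ tracks the top-$r$ eigenspace of $\mathcal R(L)$. The optimizer also orthogonalizes part of its update. That step does not enter the estimation of the factors.

We measure the flatness of the full factor by
$$\varepsilon:=\lambda_{\rho+1}(R^*)/\lambda_n(R^*)-1 .$$
Thus $\varepsilon=0$ means that $R^*$ has at most $\rho$ spikes. In that case the restricted and full problems have the same optimal value.

## 3 Recovering the Spike-and-Flat Preconditioner

**The tracking iteration.** For $H\succ0$, let $\Pi_r(H)$ be the set of matrices obtained by taking an ordered eigendecomposition of $H$ and replacing the last $n-r$ eigenvalues by their mean. We study the estimator with exact expectations and exact eigenspaces.

> **Algorithm 1: Spike-and-flat tracking (population form).** Given $L_0\succ0$, repeat:
>
> 1. Choose $\hat R_{t+1}\in\Pi_r(\mathcal R(L_t))$.
> 2. Set $L_{t+1}=\mathcal L(\hat R_{t+1})$.

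We call $(L,\hat R)$ a *tracked point* if $L=\mathcal L(\hat R)$ and $\hat R\in\Pi_r(\mathcal R(L))$. These are exactly the states described in §2.2. A tracked point is *spurious* if $L\otimes\hat R\ne L^*\otimes R^*$.

**Claim 1 (Limit points).** *Both steps of Algorithm 1 are nonincreasing for $\mathcal J$. After rescaling to $\det\hat R_t=1$, the iterates lie in a compact set of positive definite pairs, and every limit point is a tracked point.*

The proof is in Appendix B.

**Departure from Kronecker structure.** Define
$$\kappa:=\max_{u,v\ne0}\frac{(u^\top L^*u)(v^\top R^*v)}{\mathbb E[(u^\top Gv)^2]}\in[1,\infty).\tag{2}$$
This is the largest factor by which the Kronecker fit overestimates the second moment in a rank-one direction. It equals $1$ if $\Sigma$ is a Kronecker product. It is also unchanged by $G\mapsto AGB$ for invertible $A,B$, so a bound on $\kappa$ places no limit on the heights of the spikes.

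### 3.1 A network identity

Take any $\hat R\succ0$, and put $L=\mathcal L(\hat R)$ and $H=\mathcal R(L)$. Define
$$Y:=\hat R^{-1/2}R^*\hat R^{-1/2},\qquad D:=\hat R^{-1/2}H\hat R^{-1/2}-I .$$
The matrix $Y$ compares the estimate with the truth. The matrix $D$ is the whitening error, since $\hat G=L^{-1/2}G\hat R^{-1/2}$ satisfies $\frac1m\mathbb E[\hat G^\top\hat G]=I+D$. Let $(y_j,z_j)$ be orthonormal eigenpairs of $Y$, and set $d_j:=z_j^\top Dz_j$ and $h_j:=(1+d_j)/y_j>0$.

**Claim 2 (Network identity).** *There are symmetric weights $c_{jk}$ such that*
$$\boxed{\;d_j=\sum_kc_{jk}(y_j-y_k),\qquad c_{jk}\ge\frac{\max(h_j,h_k)}{\kappa n}.\;}\tag{3}$$
*Moreover, $\mathrm{Tr}(H^{-1}R^*)\le\mathrm{Tr}\,Y$. If $Y$ is not a multiple of $I$, then $H\prec R^*/y_{\min}$.*

The proof is in Appendix C. Equation (3) describes an electrical network with voltages $y_j$ and injected currents $d_j$. It implies a *maximum principle*: unless $Y$ is a multiple of $I$, we have $d_j>0$ wherever $y_j=y_{\max}$ and $d_j<0$ wherever $y_j=y_{\min}$.

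### 3.2 Exact recovery

Define the effective spare rank
$$r_{\rm eff}:=\frac{(r-\rho)(n-r)}{n}.$$

**Theorem 1 (Global recovery).** *Suppose $\varepsilon=0$ and at least one of the following holds:*

*(i) $\rho=1$;*

*(ii) for some orthonormal basis $q_1,\dots,q_n$, we have $\mathbb E[(Gq_j)(Gq_k)^\top]=0$ whenever $j\neq k$;*

*(iii) $r_{\rm eff}>\rho\kappa^{3/2}$.*

*Then there is no spurious tracked point, and $L_t\otimes\hat R_t\to L^*\otimes R^*$ for every $L_0\succ0$.*

The proof is in Appendix D. Condition (ii) covers every $\Sigma$ that is diagonal in a Kronecker product of orthonormal bases, which is the model behind SOAP.

**Where the exponent comes from.** Normalize both $\mu_\perp$ and $\lambda_n(R^*)$ to $1$, and let the weakest tracked eigenvalue be $1+p$. The maximum principle shows that no direction is underestimated by more than a factor $1+\kappa p$. This limits $\|D_-\|_F$ to $p\sqrt{\rho\kappa}$.

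On the other hand, at least $r-\rho$ tracked directions are false spikes. Keeping them above the tail requires a current of at least $r_{\rm eff}\,p/\kappa$. Only a $\rho$-dimensional part of $D$ can supply this current. Hence $r_{\rm eff}\,p/\kappa\le\sqrt\rho\cdot p\sqrt{\rho\kappa}$, which forces $p=0$ under (iii).

### 3.3 Approximately flat tails

Observed tails are only roughly constant. The next result shows that the spike-and-flat shape passes from $R^*$ to the matrix that the algorithm sees. This is the property conjectured in §3.2 of Sun and Wei (2026).

**Theorem 2 (Inheritance of flatness).** *Suppose $\varepsilon\le1$ and $r_{\rm eff}\ge48\rho\kappa^{3/2}$. Put $\Lambda:=\max\{1,\,384\rho\kappa^2/r_{\rm eff}\}\le8\sqrt\kappa$. At every tracked point, the last $n-r$ eigenvalues of $\mathcal R(L)$ satisfy*
$$\frac{\rm AM}{\rm GM}\le\frac{\rm AM}{\rm HM}\le1+\frac{9n}{n-r}\,\Lambda^2\varepsilon^2 .$$

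By Claim 1, the bound holds at every limit point of Algorithm 1. It requires no gap between the tracked and untracked eigenvalues. The proof is in Appendix D.

## 4 Spurious Tracked Points

In both constructions below, $G$ is a centered Gaussian matrix with $m=n$, $\Sigma\succ0$ and $\varepsilon=0$. The restricted family therefore contains KL-Shampoo's preconditioner, and any failure is due to tracking. The proofs are in Appendix E.

### 4.1 Sharpness of the threshold

**Theorem 3 (Matching lower bound).** *Let $2\le\rho\le r$, $\rho<n-r$ and $\kappa\ge100$, and suppose*
$$r_{\rm eff}\le\rho\kappa^{3/2}/120 .$$
*There is a distribution with this value of $\kappa$ and at most $\rho$ spikes that has a spurious tracked point with the following properties:*

- *It attracts Algorithm 1 from a neighborhood, up to rescaling.*
- *It is a local minimizer of the restricted KL objective.*
- *Its tracked subspace is orthogonal to $\lfloor\rho/2\rfloor$ spike eigenvectors of $R^*$.*

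### 4.2 Missing the largest spike

The missed spikes in Theorem 3 are small. If $\kappa$ is unrestricted, the error can be as large as we like.

**Theorem 4 (Unbounded loss with two spikes).** *Let $2\le r\le n-2$ and $\Delta>0$. There is a distribution for which $R^*$ has eigenvalues $M>2>1=\dots=1$ and the following holds. For every $L_0$ near $I$ and every $t\ge1$, the tracked subspace is orthogonal to the leading eigenvector of $R^*$, and*
$$\mathcal J(L_t,\hat R_t)\ge\mathcal J^{\rm full}+\Delta .$$
*There is also a tracked point at which the last $n-r$ eigenvalues of $\mathcal R(L)$ have $\mathrm{AM}/\mathrm{GM}\ge\Delta$.*

**Mechanism of the failure.** The two spikes play different roles. The missed spike raises the tail mean. The tracked spike is correlated with a tail direction, so flattening overestimates the variance of a gradient component that involves both. The left factor compensates by shrinking on the rows where this component lives. That inflates $r-1$ ordinary directions carried by the same rows. These *decoys* fill the tracked subspace and keep the missed spike out. Parts (i) and (ii) of Theorem 1 show that the second spike and the correlation are both necessary.

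## 5 Conclusion

A spike-and-flat spectrum makes the restricted KL problem accurate, but it does not ensure that tracking solves that problem. One spike is always found. For several spikes, the worst-case threshold on the effective spare rank has order $\rho\kappa^{3/2}$.

**Limitations.** The results on tracked points apply to any method with the stationary states of §2.2. The convergence and attraction results concern Algorithm 1. We do not analyze minibatch noise, moving averages, single-step power iteration or a changing gradient distribution. The lower bounds use square layers, and the constants are not optimized. We have not measured $\kappa$ in trained networks, and we do not claim that these spurious points occur there.

## Appendix A. Related work

**Kronecker covariance estimation.** Flip-flop is a form of operator scaling (Gurvits, 2004), and its convergence can be analyzed through geodesic convexity (Franks et al., 2021). Those analyses do not include a spike-and-flat projection. The second moment normalized by $L^*\otimes R^*$, which underlies (2), is the core covariance of Hoff et al. (2023).

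**Spiked factors.** The map $\Pi_r$ is the maximum-likelihood step of probabilistic PCA (Tipping and Bishop, 1999). Zhao et al. (2012) fit spiked Kronecker factors. Sun et al. (2016) impose a spiked structure on Tyler's estimator. They prove convergence to stationary points and report a unique limit in simulations. Hu (2026) proves global convergence of a spectral iteration for low-rank metric updates, assuming a uniform eigenvalue gap and a contraction condition.

**Rank overparameterization.** For a strongly convex objective with condition number $\kappa'$ and a rank-$\rho$ minimizer, Zhang (2022) excludes spurious local minima when $r\ge\rho$ and $r>\frac14(\kappa'-1)^2\rho$. He shows that the quadratic dependence is necessary already for $\rho=1$. Hard thresholding has similar guarantees (Jain et al., 2014; Liu and Barber, 2020), and Axiotis and Sviridenko (2022) improve the dependence by modifying the algorithm. These results assume Euclidean curvature bounds that $\mathcal J$ does not satisfy, so the comparison of exponents in §1 is an analogy.

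**Proof techniques.** Maximum principles and cut arguments are standard for electrical networks (Doyle and Snell, 1984), and Laplacians are known to arise in matrix scaling (Cohen et al., 2017). The trace bound in Claim 2 is an instance of the inequality of Choi (1974).

## Appendix B. Proof of Claim 1 (limit points)

Up to an additive constant,
$$2\mathcal J(L,R)=n\log\det L+m\log\det R+m\,\mathrm{Tr}(R^{-1}\mathcal R(L)).\tag{4}$$
We use the classical inequality
$$\mathrm{Tr}(R^{-1}H)\ge\sum_j\lambda_j(H)/\lambda_j(R)\qquad(R,H\succ0).\tag{5}$$
Equality holds exactly when $R$ and $H$ have a common eigenbasis that puts both spectra in decreasing order (Theobald, 1975).

Let $\mathcal F_r:=\{R\succ0:\lambda_{r+1}(R)=\lambda_n(R)\}$. Apply (5) in (4), and minimize separately over the first $r$ eigenvalues and the common tail value. This shows that the minimizers of $\mathcal J(L,\cdot)$ over $\mathcal F_r$ are exactly $\Pi_r(\mathcal R(L))$. Both steps of the algorithm are therefore exact block minimizations, and $\mathcal J(L_t,\hat R_t)$ decreases to a limit $\mathcal J_\infty$.

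Since $\Sigma\succ0$, a bound on the KL divergence confines all products $\lambda_i(L_t)\lambda_j(\hat R_t)$ to a compact subinterval of $(0,\infty)$. With $\det\hat R_t=1$, this bounds the eigenvalues of each factor above and below.

Let $(L,\hat R)$ be a limit point. Then $\hat R\in\mathcal F_r$, $L=\mathcal L(\hat R)$ and $\mathcal J(L,\hat R)=\mathcal J_\infty$. Because $\mathcal F_r$ is a cone, the rescaled iterates satisfy $\mathcal J(L_t,R')\ge\mathcal J_\infty$ for every $R'\in\mathcal F_r$. Passing to the limit shows that $\hat R$ minimizes $\mathcal J(L,\cdot)$ over $\mathcal F_r$. ∎

## Appendix C. Proof of Claim 2 (network identity)

Put $v_j:=y_j^{-1/2}\hat R^{-1/2}z_j$. Then
$$v_j^\top R^*v_j=1,\qquad R^{*-1}=\sum_jv_jv_j^\top,\qquad\hat R^{-1}=\sum_jy_jv_jv_j^\top,\qquad h_j=v_j^\top Hv_j .$$
Choose a basis $u_1,\dots,u_m$ with $u_i^\top L^*u_{i'}=\delta_{ii'}$ and $u_i^\top Lu_{i'}=\ell_i\delta_{ii'}$. Then $L^{*-1}=\sum_iu_iu_i^\top$ and $L^{-1}=\sum_iu_iu_i^\top/\ell_i$.

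Let $V_{ij}:=\mathbb E[(u_i^\top Gv_j)^2]$, so that $V_{ij}\ge1/\kappa$. Evaluate (1), $L=\mathcal L(\hat R)$ and $H=\mathcal R(L)$ on these bases:
$$\frac1n\sum_jV_{ij}=\frac1m\sum_iV_{ij}=1,\qquad\ell_i=\frac1n\sum_jV_{ij}y_j,\qquad h_j=\frac1m\sum_i\frac{V_{ij}}{\ell_i}.\tag{6}$$

*The identity.* Define $c_{jk}:=\frac1{mn}\sum_iV_{ij}V_{ik}/\ell_i$. By (6), $\sum_kc_{jk}=h_j$ and $\sum_kc_{jk}y_k=1$. Hence
$$\sum_kc_{jk}(y_j-y_k)=h_jy_j-1=d_j.$$
The bound $V_{ik}\ge1/\kappa$ gives $c_{jk}\ge h_j/(\kappa n)$, and symmetry gives the same bound with $h_k$.

*The trace bound.* Let $C_i:=\frac1mR^{*-1/2}\mathbb E[G^\top u_iu_i^\top G]R^{*-1/2}\succeq0$. Then
$$\sum_iC_i=I,\qquad\mathrm{Tr}\,C_i=\frac nm,\qquad\sum_iC_i/\ell_i=R^{*-1/2}HR^{*-1/2}.$$
The matrix $\sum_i\begin{pmatrix}1/\ell_i&1\\1&\ell_i\end{pmatrix}\otimes C_i$ is positive semidefinite. Its Schur complement gives $(\sum_iC_i/\ell_i)^{-1}\preceq\sum_i\ell_iC_i$. Taking traces and using (6),
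$$\mathrm{Tr}(H^{-1}R^*)\le\frac nm\sum_i\ell_i=\sum_jy_j .$$

*The strict bound.* If the $y_j$ are not all equal, (6) gives $\ell_i>y_{\min}$ for every $i$. Therefore $\sum_iC_i/\ell_i\prec I/y_{\min}$. ∎

## Appendix D. Proofs for §3.2 and §3.3

**Notation.** Fix a tracked point. Rescale it so that $\mu_\perp=1$, and rescale $(L^*,R^*)$ so that $\lambda_n(R^*)=1$. Write
$$R^*=I+N+E,$$
where $N$ and $E$ are the parts of $R^*-I$ on its first $\rho$ and last $n-\rho$ eigenvectors. Thus $N\succeq0$ has rank at most $\rho$, and $0\preceq E\preceq\varepsilon I$.

Put $p:=\lambda_r(\hat R)-1\ge0$, $q:=p/(1+p)$ and $\bar\varepsilon:=\varepsilon\sqrt n$. Since $\hat R\in\Pi_r(H)$,
$$D=P_\perp(H-I)P_\perp,\qquad\mathrm{Tr}\,D=0,\qquad-I\prec D\preceq pI.\tag{7}$$
Also $\hat R\succeq I$ and $P_\perp\hat R^{-1/2}=P_\perp$, so
$$P_\perp YP_\perp=P_\perp R^*P_\perp\succeq P_\perp.\tag{8}$$
Let $Y_0:=\hat R^{-1/2}(I+N)\hat R^{-1/2}$. Since $P_\perp(Y_0-I)=P_\perp N\hat R^{-1/2}$,
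$$P_\perp\,\mathrm{range}(Y_0-I)\subseteq P_\perp\,\mathrm{range}(N),\quad\text{a space of dimension at most }\rho.\tag{9}$$
Finally, define
$$\chi^2:=\mathrm{Tr}\big((I+D)^{-1}\big)-n=\mathrm{Tr}\big(D^2(I+D)^{-1}\big)=(n-r)\Big(\frac{\rm AM}{\rm HM}-1\Big),\tag{10}$$
where the means are taken over the last $n-r$ eigenvalues of $H$. The middle expression shows that $\|D_-\|_F\le\chi$.

### D.1 Three estimates

**Lemma 1 (Largest underestimate).** *If $r-\rho\ge\rho\kappa$, then $y_{\max}\le(1+\varepsilon)(1+\kappa p)$.*

*Proof.* Apply (3) at an index attaining $y_{\max}$. By (7), $d_j\le p$ and $\sum_kh_ky_k=n$. Hence
$$p\ge\frac1{\kappa n}\sum_kh_k(y_{\max}-y_k)=\frac1{\kappa n}\big(y_{\max}\mathrm{Tr}(R^{*-1}H)-n\big).$$
We bound the trace using (5). For $j\le\rho$, the relation $R^*\preceq y_{\max}\hat R$ gives $\lambda_j(H)=\lambda_j(\hat R)\ge\lambda_j(R^*)/y_{\max}$. For $j>\rho$, we have $\lambda_j(R^*)\le1+\varepsilon$, while $\sum_{j>\rho}\lambda_j(H)\ge n-\rho+(r-\rho)p$. It follows that
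$$\frac{y_{\max}}{1+\varepsilon}\big(n-\rho+(r-\rho)p\big)\le n(1+\kappa p)-\rho=(n-\rho)(1+\kappa p)+\rho\kappa p .$$
Since $\rho\kappa\le r-\rho$, the right side is at most $(1+\kappa p)(n-\rho+(r-\rho)p)$. ∎

**Lemma 2 (Whitening error).** *We have $\chi^2\le q\rho\,(y_{\max}-1)+\bar\varepsilon\chi$.*

*Proof.* Let $K:=I-(I+D)^{-1}$. Then $K=P_\perp KP_\perp$, $K\preceq qI$ and $\mathrm{Tr}\,K=-\chi^2$. Also $\|K_+\|_F\le\chi$, because $d^2/(1+d)^2\le d^2/(1+d)$ for $d\ge0$.

The trace bound of Claim 2 says that $\mathrm{Tr}(KY)\ge0$. By (8), $\mathrm{Tr}(KY)=\mathrm{Tr}(KR^*)$. Therefore
$$\chi^2\le\mathrm{Tr}(KN)+\mathrm{Tr}(KE)\le q\,\mathrm{Tr}(P_\perp NP_\perp)+\|K_+\|_F\|E\|_F .$$
The matrix $P_\perp NP_\perp$ has rank at most $\rho$ and is bounded above by $P_\perp(Y-I)P_\perp$. Its trace is thus at most $\rho(y_{\max}-1)$. Finally, $\|E\|_F\le\bar\varepsilon$. ∎

**Lemma 3 (Current across a cut).** *For every $a>0$,*
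$$\frac{r_{\rm eff}}\kappa\Big(\frac{p-\varepsilon}{1+\varepsilon}-a\Big)\le\chi\Big(\sqrt\rho+\bar\varepsilon\Big(1+\frac1a\Big)\Big).$$

*Proof.* Define
$$g(y):=\min\{1,(1+1/a)(1-y)_+\},\qquad\psi(y):=(1/y-1)\,g(y).$$
The function $g$ is nonincreasing, vanishes for $y\ge1$, and equals $1$ when $1/y\ge1+a$. Hence $\psi(y)\ge\max\{0,\,1/y-1-a\}$. We bound $F:=-\mathrm{Tr}(Dg(Y))$ from both sides.

*Lower bound.* By (3) and symmetry,
$$F=\sum_{j,k:\ y_j<y_k}c_{jk}(y_k-y_j)\big(g(y_j)-g(y_k)\big).$$
Every term is nonnegative. By (8), at least $n-r$ indices $k$ have $y_k\ge1$. Keeping only pairs with $y_j<1\le y_k$ gives
$$F\ge\frac{n-r}{\kappa n}\sum_jh_j(1-y_j)g(y_j)=\frac{n-r}{\kappa n}\,\mathrm{Tr}\big((I+D)\psi(Y)\big).$$
Let $P_0$ be the orthogonal projection onto an $(r-\rho)$-dimensional subspace of $\mathrm{range}(U)\cap\ker(N\hat R^{1/2})$. By (7), $I+D\succeq UU^\top\succeq P_0$.

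The space $\ker N$ is spanned by eigenvectors of $R^*$ with eigenvalues at most $1+\varepsilon$. Thus every unit vector $z\in\mathrm{range}(P_0)$ satisfies
$$z^\top Y^{-1}z=(\hat R^{1/2}z)^\top R^{*-1}(\hat R^{1/2}z)\ge\frac{z^\top\hat Rz}{1+\varepsilon}\ge\frac{1+p}{1+\varepsilon}.$$
Consequently,
$$\mathrm{Tr}\big((I+D)\psi(Y)\big)\ge\mathrm{Tr}\big(P_0\psi(Y)\big)\ge(r-\rho)\Big(\frac{p-\varepsilon}{1+\varepsilon}-a\Big).$$

*Upper bound.* Since $g(Y)\succeq0$ and $D_-=P_\perp D_-P_\perp$,
$$F\le\mathrm{Tr}(D_-g(Y))\le\chi\,\|P_\perp g(Y)P_\perp\|_F .$$
Because $g(1)=0$, the range of $g(Y_0)$ lies in that of $Y_0-I$. By (9), $P_\perp g(Y_0)P_\perp$ has rank at most $\rho$. Its eigenvalues lie in $[0,1]$, so its Frobenius norm is at most $\sqrt\rho$.

If $(y_k^0,z_k^0)$ are orthonormal eigenpairs of $Y_0$, then
$$\|g(Y)-g(Y_0)\|_F^2=\sum_{j,k}\big(g(y_j)-g(y_k^0)\big)^2(z_j^\top z_k^0)^2\le(1+1/a)^2\|Y-Y_0\|_F^2 .$$
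Finally, $\|Y-Y_0\|_F=\|\hat R^{-1/2}E\hat R^{-1/2}\|_F\le\bar\varepsilon$. The triangle inequality completes the bound. ∎

### D.2 Proof of Theorem 1

By Claim 1, it suffices to exclude spurious tracked points. Suppose one exists. Then $Y$ is not a multiple of $I$. By the maximum principle, $D\ne0$, so (7) gives $p>0$. Since $\varepsilon=0$, we have $Y=Y_0$.

**Case (i).** Let $z_+$ and $z_-$ be the eigenvectors for $y_{\max}$ and $y_{\min}$. The maximum principle gives
$$z_+^\top Dz_+>0>z_-^\top Dz_- .\tag{11}$$
There are three possibilities.

- Suppose $y_{\min}<1<y_{\max}$. Both vectors lie in $\mathrm{range}(Y-I)$. By (9), $P_\perp z_+$ and $P_\perp z_-$ are multiples of one vector. Since $D=P_\perp DP_\perp$, this contradicts (11).
- Suppose $y_{\max}\le1$. Then $I-Y\succeq0$, and (8) forces $(I-Y)P_\perp=0$. Since $y_{\min}<1$, we get $P_\perp z_-=0$, contradicting (11).
- Suppose $y_{\min}\ge1$. Then $0\preceq\hat R-I\preceq N$, and $\hat R\ne I$ because $p>0$. As $N$ has rank at most one, its range lies in $\mathrm{range}(U)$. Since $y_{\max}>1$, (9) gives $P_\perp z_+=0$, contradicting (11).

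**Case (ii).** Both $H$ and $R^*$ are diagonal in the basis $(q_j)$. By Claim 2, $H\preceq bR^*$ for some $b<1/y_{\min}$. In particular, $\lambda_{r+1}(H)\le b\lambda_{r+1}(R^*)=b$.

Let $H'$ be obtained by applying $\lambda\mapsto\max\{\lambda,\lambda_{r+1}(H)\}$ to $H$. Then $\hat R\preceq H'$. The matrix $H'$ is diagonal in the basis $(q_j)$, and comparing diagonal entries gives $H'\preceq bR^*$. Thus $y_{\min}\ge1/b$, a contradiction.

**Case (iii).** The hypothesis implies $r-\rho\ge\rho\kappa$. Lemmas 1 and 2 give $\chi^2\le\rho\kappa p^2$. Letting $a\downarrow0$ in Lemma 3 gives
$$r_{\rm eff}\,p/\kappa\le\sqrt\rho\,\chi\le\rho\sqrt\kappa\,p .$$
Since $p>0$, this contradicts $r_{\rm eff}>\rho\kappa^{3/2}$. ∎

### D.3 Proof of Theorem 2

By (10) and $\mathrm{HM}\le\mathrm{GM}$, it suffices to show that $\chi\le3\Lambda\bar\varepsilon$. Lemma 1 applies and gives $y_{\max}-1\le\varepsilon+2\kappa p$.

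Suppose first that $p\le2\varepsilon$. Since $n\ge r_{\rm eff}\ge10\rho\kappa$, Lemma 2 gives
$$\chi^2\le10\rho\kappa\varepsilon^2+\bar\varepsilon\chi\le\bar\varepsilon^2+\bar\varepsilon\chi.$$
Hence $\chi\le2\bar\varepsilon$.

Now suppose $p>2\varepsilon$, and put $s:=\sqrt{\rho\kappa pq}$. Lemma 2 gives $\chi^2\le4s^2+\bar\varepsilon\chi$, so $\chi\le2s+\bar\varepsilon$. If $s\le\bar\varepsilon$, we are done. Otherwise $\chi\le3s$.

Apply Lemma 3 with $a=p/8$. Since $(p-\varepsilon)/(1+\varepsilon)\ge p/4$ and $1+8/p\le8/q$,
$$\frac{r_{\rm eff}\,p}{8\kappa}\le3s\Big(\sqrt\rho+\frac{8\bar\varepsilon}q\Big).$$
Multiply by $8\rho\kappa^2q/(r_{\rm eff}\,s)$ and use $q\sqrt\rho\le s/\sqrt\kappa$:
$$s\le\frac{24\rho\kappa^{3/2}}{r_{\rm eff}}\,s+\frac{192\rho\kappa^2}{r_{\rm eff}}\,\bar\varepsilon .$$
The first coefficient is at most $1/2$. Therefore $s\le\Lambda\bar\varepsilon$ and $\chi\le3\Lambda\bar\varepsilon$. ∎

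## Appendix E. Proofs for §4

### E.1 A family of distributions

Let $m=n$ and $\theta\in(0,1)$. Partition $\{1,\dots,n\}$ into at least two nonempty groups $g$ of sizes $n_g$. Set $V_{ij}=\theta+(1-\theta)n/n_g$ if $i$ and $j$ both lie in group $g$, and $V_{ij}=\theta$ otherwise. Every row and column of $V$ has mean one. For an invertible matrix $A$ with columns $a_j$, let
$$G=\Xi A^\top,\qquad\Xi_{ij}\sim\mathcal N(0,V_{ij})\ \text{independently}.$$
Then $\Sigma\succ0$, and $(L^*,R^*)=(I,AA^\top)$ solves (1). Since $\mathbb E[(u^\top Gv)^2]=\sum_{i,j}V_{ij}u_i^2(A^\top v)_j^2$, we have $\kappa=1/\theta$.

**Reduced iteration.** For every $L$, the matrix $H=\mathcal R(L)$ has the form $\sum_gh_g\sum_{j\in g}a_ja_j^\top$ with $h_g>0$. Let $\hat R$ be its flattening. In this appendix, $y_g$ denotes the mean of $a_j^\top\hat R^{-1}a_j$ over $j\in g$, and $\langle\cdot\rangle$ denotes averaging over groups with weights $n_g/n$.

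The next left factor is diagonal, with entry $\ell_g$ on group $g$, and the next weights are $h_g'$:
$$\ell_g=\theta\langle y\rangle+(1-\theta)y_g,\qquad h_g'=\theta\langle1/\ell\rangle+(1-\theta)/\ell_g.\tag{12}$$
Let $(\nu_\alpha,w_\alpha)$ be the eigenpairs of $H$ that are flattened to their mean $\mu$. Then $\hat R^{-1}=H^{-1}+\sum_\alpha(1/\mu-1/\nu_\alpha)w_\alpha w_\alpha^\top$. Since $a_j^\top H^{-1}a_j=1/h_g$ for $j\in g$,
$$n_gh_gy_g=n_g+\sum_\alpha\Big(\frac{\nu_\alpha}\mu-1\Big)b_{\alpha g},\qquad b_{\alpha g}:=\frac{h_g}{\nu_\alpha}\sum_{j\in g}(a_j^\top w_\alpha)^2.\tag{13}$$
The next matrix $H'$ satisfies $\mathrm{Tr}(\hat R^{-1}H')=n=\mathrm{Tr}(\hat R^{-1}H)$. Thus, if $h'$ is proportional to $h$, then $h'=h$. It suffices to find fixed points up to scale.

**The correlated block.** Up to a permutation of columns, $A$ will be block diagonal. Its blocks are scalars and copies of
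$$A_\varphi:=\begin{pmatrix}\sqrt{2\varphi}&-\sqrt{2(1-\varphi)}\\ \sqrt{1-\varphi}&\sqrt\varphi\end{pmatrix},\qquad0<\varphi<1.$$
We have $A_\varphi A_\varphi^\top=\mathrm{Diag}(2,1)$, and the two columns of $A_\varphi$ are not orthogonal.

### E.2 Proof of Theorem 3

Set $\theta=1/\kappa$, $\gamma=(1-\theta)^{-2}-1$, $\varphi=\sqrt{2\gamma}$ and $k=\lfloor\rho/2\rfloor\ge\rho/3$. Since $\kappa\ge100$,
$$\varphi^2\le\frac{4.1}\kappa,\qquad\varphi\le\frac14,\qquad\frac{r(n-r)}n\le r_{\rm eff}+\rho\le\frac{\rho\kappa^{3/2}}{100}.\tag{14}$$
Use three groups of sizes $n_1=r$, $n_2=2k$ and $n_3=n-r-2k\ge1$. The blocks of $A$ are:

- $k$ copies of $A_\varphi$, each with its first column in group 1 and its second in group 2;
- $k$ scalars $e^{\eta/2}$ in group 2, where $\eta>0$ will be small;
- $r-k$ scalars $1$ in group 1 (the decoys), and $n_3$ scalars $1$ in group 3.

Then $R^*$ has $k$ spikes of height $2$, $k$ spikes of height $e^\eta$, and all other eigenvalues equal to $1$.

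**Step 1: an auxiliary map.** Write $x=\log h\in\mathbb R^3$. For $(x,\eta)$ near zero, *prescribe* the tracked directions to be the decoys and the leading eigenvector of each $2\times2$ block of $H$. Flatten the other eigenvalues and apply (12). This defines a smooth map $\mathcal M_\eta:x\mapsto\log h'$. It commutes with adding constants, and $\mathcal M_0(0)=0$.

To first order, the logarithms of the flattened eigenvalues are
$$(1-\varphi)x_1+\varphi x_2\ \ (k\text{ times}),\qquad x_2+\eta\ \ (k\text{ times}),\qquad x_3\ \ (n_3\text{ times}).$$
Write this vector as $\xi=Bx+\eta f$, where $f$ indicates the middle $k$ entries. At the origin, the matrix $(b_{\alpha g})$ in (13) equals $B$.

Let $C$ be the projection that subtracts the mean in $\mathbb R^{n-r}$, and let $W=\mathrm{Diag}(n_1,n_2,n_3)$. To first order, (13) gives $\log y=-x+W^{-1}B^\top C\xi$, and (12) gives $\log h'=-(1-\theta)^2\log y$ modulo constants. Thus, modulo constants,
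$$\mathcal M_\eta(x)=(1-\theta)^2\big(x-W^{-1}B^\top C(Bx+\eta f)\big)+O(\|x\|^2+\eta^2).$$
The rows of $B$ are probability vectors, and its column sums are $k(1-\varphi)$, $k(1+\varphi)$ and $n_3$. By Jensen's inequality,
$$0\preceq B^\top CB\preceq B^\top B\preceq\mathrm{Diag}(B^\top\mathbf 1)\preceq W .$$
On $\mathbb R^3$ modulo constants, the derivative of $\mathcal M_0$ at zero therefore has norm at most $(1-\theta)^2<1$ in the $W$-norm.

By the implicit function theorem and continuity of the derivative, $\mathcal M_\eta$ has an attracting fixed point $x(\eta)$ modulo constants for small $\eta$. Its first-order part is the unique solution, modulo constants, of
$$\gamma W(x-c\mathbf 1)+B^\top C(Bx+\eta f)=0\quad\text{for some }c\in\mathbb R.\tag{15}$$

**Step 2: the first-order solution.** By linearity, it suffices to solve (15) for one value $\eta_0>0$. We seek a solution in which $\xi$ has mean zero and its three values are $-1$, $\zeta$ and $x_3$. The three rows of (15) become
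$$x_1=c+\frac{k(1-\varphi)}{\gamma r},\qquad\zeta=\varphi+2\gamma(c-x_2),\qquad x_3=\frac{\gamma c}{1+\gamma}.$$
The remaining conditions are $(1-\varphi)x_1+\varphi x_2=-1$, $n_3x_3=k(1-\zeta)$ and $\eta_0=\zeta-x_2$. Eliminating $x_2$ and $x_3$, and using $2\gamma=\varphi^2$, gives
$$\zeta=2\varphi+\varphi(1-\varphi)x_1+\varphi^2c,\qquad c=\frac{(1+\gamma)k(1-\zeta)}{\gamma n_3}.\tag{16}$$
The first equation makes $\zeta$ an increasing affine function of $c$, and the second makes $c$ a decreasing affine function of $\zeta$. Hence the system has a solution. We verify $\eta_0>0$ in the next step.

**Step 3: the decoys lie above the tail.** We claim that $x_1>\zeta$. Suppose instead that $x_1\le\zeta$. Since $c<x_1$, (16) gives $\zeta\le2\varphi+\varphi x_1\le2\varphi+\varphi\zeta$. Hence
$$x_1\le\zeta\le8\varphi/3\le2/3 .$$
The formulas for $c$ and $x_1$ then give
$$x_1\ge\frac k{3\gamma}\Big(\frac1{n-r}+\frac1r\Big)=\frac{2k}{3\varphi^2}\cdot\frac n{r(n-r)} .$$
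Combining the two bounds,
$$\frac{r(n-r)}n\ge\frac k{4\varphi^3}\ge\frac{\rho\kappa^{3/2}}{12\cdot4.1^{3/2}}>\frac{\rho\kappa^{3/2}}{100}.$$
This contradicts (14), proving the claim.

If $c\ge0$, then $\zeta>0$ and $x_3\le c<x_1$. If $c<0$, then $\zeta>1$ and $x_3<0$. In both cases
$$x_1>\max\{-1,\zeta,x_3\},\qquad\zeta>0.$$
It follows that $x_2<0$ and $\eta_0=\zeta-x_2>0$.

**Step 4: conclusion.** We have $x(\eta)=(\eta/\eta_0)x+O(\eta^2)$ modulo constants. For small $\eta>0$, Step 3 shows that the decoy eigenvalues strictly exceed every flattened eigenvalue. So do the other tracked eigenvalues, which are close to $2$.

Near $x(\eta)$, the prescribed subspace is therefore the unique top-$r$ eigenspace, and $\mathcal M_\eta$ coincides with Algorithm 1. We obtain an attracting tracked point $(L,\hat R)$. Its subspace is orthogonal to the $k$ spikes of height $e^\eta$, so it is spurious.

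For $L'$ near $L$, the iteration started at $L'$ converges to this point up to scale and never increases $\mathcal J$. Hence $\mathcal J(L',R')\ge\mathcal J(L,\hat R)$ for every $R'\in\mathcal F_r$. All nearby parameters $(U,S,\mu_\perp)$ satisfy $S\succ\mu_\perp I$ and so give matrices in $\mathcal F_r$. The point is therefore a local minimizer. ∎

### E.3 Proof of Theorem 4

Fix $M>2(n-r)$, and use two groups of sizes $r$ and $n-r$. The matrix $A$ has one block $A_{1/2}$, with its first column in group 1 and its second in group 2. Group 1 also has $r-1$ scalar blocks $1$. Group 2 also has one scalar block $\sqrt M$ and $n-r-2$ scalar blocks $1$. Then $R^*$ has eigenvalues $M,2,1,\dots,1$.

**The tracked subspace.** Normalize $h=(1,\sigma)$, and suppose $0<\sigma\le\sigma_0:=1/(2M)$. The $2\times2$ block of $H$ has determinant $2\sigma$. Its larger eigenvalue is at least $3/2$, the squared length of the first column of $A_{1/2}$. Its smaller eigenvalue $\nu$ is thus at most $2\sigma$.

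The top $r$ eigenvalues of $H$ are this larger eigenvalue and the $r-1$ decoy eigenvalues, which equal $1$. The tail is
$$\nu,\quad M\sigma,\quad\sigma,\dots,\sigma .\tag{17}$$
In particular, the leading eigenvector of $R^*$ is orthogonal to the tracked subspace. The tail mean satisfies $\mu\ge M\sigma/(n-r)>\nu$.

**An invariant interval.** The eigenvector for $\nu$ is not orthogonal to the first column of $A_{1/2}$. Otherwise that column would be an eigenvector of the block, which would force the two columns to be orthogonal. By (13), $ry_1<r$.

Since $ry_1+(n-r)\sigma y_2=\mathrm{Tr}(\hat R^{-1}H)=n$, we also have $\sigma y_2>1$. Therefore
$$s(\sigma):=y_1/y_2<\sigma .$$
The function $s$ is continuous, does not depend on $\theta$, and tends to zero as $\sigma\downarrow0$. Hence $s_*:=\sup_{0<\sigma\le\sigma_0}s(\sigma)<\sigma_0$.

Because $y_1<y_2$, we have $\ell_1<\ell_2$. The two equations in (12) give
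$$\frac{\ell_1}{\ell_2}\le s(\sigma)+\frac\theta{1-\theta},\qquad\frac{\theta r}n\le\frac{h_2'}{h_1'}\le\frac{\ell_1}{\ell_2}+\frac\theta{1-\theta}.$$
Choose $\theta$ so small that $s_*+2\theta/(1-\theta)<\sigma_0$. The iteration then maps $(0,\sigma_0]$ continuously into $[\theta r/n,\sigma_0)$. It never leaves this interval. By the intermediate value theorem it has a fixed point there, which gives a tracked point with left factor $L^\circ$.

**The loss.** For the tail (17), $\mathrm{AM}\ge M\sigma/(n-r)$ and $\mathrm{GM}\le(2M)^{1/(n-r)}\sigma\le\sqrt{2M}\,\sigma$. Thus
$$\frac{\rm AM}{\rm GM}\ge\frac{\sqrt{M/2}}{n-r}.$$
By Claim 1 and (4), for every $t\ge1$,
$$\mathcal J(L_t,\hat R_t)-\mathcal J^{\rm full}\ge\mathcal J(L_t,\hat R_{t+1})-\mathcal J(L_t,\mathcal R(L_t))=\frac{m(n-r)}2\log\frac{\rm AM}{\rm GM}.$$
Both lower bounds exceed $\Delta$ when $M$ is large. They hold for every $L_0$ near $L^\circ$.

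Finally, replace $G$ by $(L^\circ)^{-1/2}G$. This transforms all left factors by congruence, leaves the right factors and the KL values unchanged, and moves $L^\circ$ to $I$. ∎
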